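# Optimal Expansion Points for Derivative-Preserving Reachability: Branch-and-Bound in Time Polynomial in the Smallest Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-preserving reachability analysis bounds a smooth neural network using values, gradients and a certified Hessian bound $\gamma$, and it splits the input box until the result is accurate. We ask how much is lost by organizing the proof as a tree of boxes. Let $Q$ be the least number of points, chosen with full knowledge of the network, whose values and gradients imply the desired inequality under a Hessian bound slightly larger than $\gamma$. Even when $Q=1$, the existing method can need a number of boxes exponential in the input dimension $n$. We make two changes. We expand at the optimal point of each box, which is the fixed point of a contraction, and we branch according to a sub-Gaussian constant attached to that point. On every instance, the resulting algorithm runs in time polynomial in $Q$, $n$ and the number of digits of accuracy. The exponent depends only on the slack in the Hessian bound, and some slack is necessary. Earlier instance-dependent guarantees for certified global optimization lose a factor exponential in $n$.

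## 1 Introduction

Safety proofs for systems that contain a neural network $f$ usually reduce to upper bounds on

$$J^*:=\max_{x\in\mathcal X}J(x),\qquad J(x):=c^\top f(x), \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is a box and $c$ is a facet normal of a polytope that is to enclose $f(\mathcal X)$. For smooth activations, Sharifi and Fazlyab [1] compute a bound on $\|\nabla^2J\|$, enclose $J$ on each box by a first-order Taylor model, and refine the boxes by branch-and-bound (BnB). They note that the center of a box need not be the best expansion point. Since the search for the best point is non-convex, they use a short step from the center instead.

Such a computation is a proof of a restricted shape: the regions are axis-aligned, and each is handled by one expansion point. A general proof from the same information could place its points anywhere and use all their values and gradients jointly. In the worst case both kinds of proof have exponential size. On a particular network, however, a short general proof may exist, and it is not clear that a small tree then exists or that it can be found.

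In this paper, we show that a small tree exists and that a simple rule finds it, provided the general proof tolerates a slightly larger Hessian bound. The choice of expansion point turns out to separate polynomial from exponential running time.

### 1.1 Contributions

- We solve the expansion-point problem of [1] for boxes. Its value is the classical $\alpha$BB bound [6], and a projected fixed-point iteration converges to its solution linearly (Theorem 1).
- We give a branching rule whose tree size and running time are polynomial in the size $Q$ of the smallest certificate, with no factor exponential in $n$ (Theorem 2). This holds for any fixed slack, and the exponent of $Q$ tends to one as the slack grows. To our knowledge, it is the first guarantee of this kind for spatial BnB.
- We show that the guarantee fails for expansions near the center, for longest-edge branching, and without slack (Propositions 2–4).

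In §2 we define certificates. In §3 and §4 we present the algorithm and the main theorem, which is proved in §5 and §6. In §7 we give the counterexamples.

### 1.2 Related Work

**Verification of Smooth Networks:** Hessian bounds for networks are computed in [1, 2, 3]. Input-splitting verifiers use Lipschitz bounds [4], first-order models [1], and second-order models [5]. These works do not bound the size of the tree in terms of a best possible proof.

**Relaxations and Expansion Points:** The concave overestimator in §3 is that of the $\alpha$BB method [6]. Baumann [7] optimized the expansion point of interval mean-value forms. Theorem 1 is an elementary link between these ideas; our main contribution is the analysis of the tree.

**Instance-Dependent Complexity:** For Lipschitz objectives, Hansen, Jaumard and Lu [8] compared a certified algorithm with the best certificate in one dimension. Bachoc, Cesari and Gerchinovitz [9] treated every dimension, and Zhao [10] recently removed a logarithmic gap from their result. In [9, 10], the upper and lower bounds differ by a factor exponential in $n$. The box counts in the literature on the cluster problem [11, 12] come from local expansions at an optimizer and are in general exponential in $n$ as well. Bounds with such a factor cannot detect that an instance has a certificate of polynomial size. We borrow from [9] the hidden-bump argument and the grouping of cells by scale.

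**Branching Rules:** Estimating the size of a tree from the gain of each split is familiar in integer programming [13]. In that setting, finding small trees is computationally hard [14].

### 1.3 Preliminaries and Notation

Norms and distances are Euclidean, $\log$ is the natural logarithm, and arithmetic is exact. A box $B$ has edges $B_i\subset\mathbb R$, center $x_B$ and projection $\Pi_B$. A function is *$\Gamma$-smooth* if its gradient is $\Gamma$-Lipschitz on $\mathbb R^n$.

We use the extension theorem of Wells [15] and Le Gruyer [16]. Data $(f_x,g_x)_{x\in E}$ on a set $E\subset\mathbb R^n$ are the values and gradients of a $\Gamma$-smooth function if and only if, for all $x,y\in E$,

$$\Big|f_x-f_y-\tfrac12(g_x+g_y)^\top(x-y)\Big|\le\frac\Gamma4\|x-y\|^2-\frac1{4\Gamma}\|g_x-g_y\|^2. \tag{2}$$

We also use the Kearns–Saul inequality [17, 18]. If $b$ is a Bernoulli variable with mean $p\in(0,1/2]$, then for all real $t$,

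$$\log\mathbb E\,e^{t(b-p)}\le\frac{(1-2p)\,t^2}{4\log((1-p)/p)}\le\frac{t^2}{4\log(1/p)}. \tag{3}$$

The middle term is read as $t^2/8$ at $p=1/2$. The second inequality follows from $-\log(1-p)\le2p\log2\le2p\log(1/p)$.

## 2 Problem Statement

**Input set:** The box $\mathcal X$ has nonempty interior and diameter $D$. Zonotopes reduce to this case by composition with the generator matrix, as in [1].

**Neural network model:** We use only the following property.

**Assumption 1.** *$J$ is $\gamma$-smooth for a known $\gamma>0$.*

The localized norm bounds of [1, §5] can be used here. To see this, continue each activation affinely outside its pre-activation interval. The network is unchanged on $\mathcal X$, and the local bounds on slopes and absolute curvatures become global.

**Certificates:** Let $K\ge1$ and $\epsilon\ge0$. A finite set $Y\subset\mathbb R^n$ is a *$(K,\epsilon)$-certificate* if every $K\gamma$-smooth function with the same values and gradients as $J$ on $Y$ is at most $J^*+\epsilon$ on $\mathcal X$. We write $Q(K,\epsilon)$ for the least size of such a set, and we call $K-1$ the *slack*.

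Consider any verifier that queries values and gradients and is sound for all $K\gamma$-smooth functions. If it proves $J\le J^*+\epsilon$ on $\mathcal X$, its query points form a certificate. It therefore makes at least $Q(K,\epsilon)$ queries, even if it was designed for this particular $J$ and has unlimited computing power.

Certificates can be far smaller than $2^n$.

**Example 1.** Let $\mathcal F$ be a $k$-dimensional face of $\mathcal X$, with diameter $D_{\mathcal F}$. Suppose that on $\mathcal F$, for each coordinate $i$ fixed by $\mathcal F$, the derivative $\partial_iJ$ points out of $\mathcal X$ and has magnitude at least $K\gamma|\mathcal X_i|/2$. Then, for $\epsilon>0$,

$$Q(K,\epsilon)\le N^k,\qquad N=\Big\lceil\tfrac12D_{\mathcal F}\sqrt{K\gamma/\epsilon}\,\Big\rceil,$$

and $Q(K,0)=1$ if $k=0$.

Indeed, take the cell centers of a uniform grid of $N^k$ cells on $\mathcal F$. Given $x\in\mathcal X$, let $\bar x$ be its projection on $\mathcal F$, and let $y$ be the center nearest to $\bar x$. Every admissible function is at most $J(y)+\nabla J(y)^\top(x-y)+\frac{K\gamma}2\|x-y\|^2$ at $x$. The fixed coordinates contribute non-positive terms. What remains is at most $J(\bar x)+K\gamma\|\bar x-y\|^2\le J^*+\epsilon$.

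## 3 Optimal First-Order Bounds

For $\lambda\ge\gamma$, a box $B\subset\mathcal X$ and $y\in B$, the first-order bound of [1] with curvature matrix $\lambda I$ is

$$\overline J_B(y)=\max_{x\in B}q_y(x),\qquad q_y(x)=J(y)+\nabla J(y)^\top(x-y)+\frac\lambda2\|x-y\|^2.$$

For $B=[\ell,u]$, define

$$V_B(x)=\sum_i(x_i-\ell_i)(u_i-x_i),\qquad F_B=J+\frac\lambda2V_B,\qquad U(B)=\max_BF_B.$$

The function $F_B$ is $(\lambda-\gamma)$-strongly concave.

**Theorem 1 (Optimal expansion point).** *We have $\min_{y\in B}\overline J_B(y)=U(B)$, and the minimum is attained at every maximizer $y_B^*$ of $F_B$ on $B$. If $\lambda>\gamma$, the iterates*

$$y^0=x_B,\qquad y^{k+1}=\Pi_B\big(x_B+\nabla J(y^k)/\lambda\big) \tag{4}$$

*satisfy, for $k\ge1$,*

$$\|y^k-y_B^*\|\le(\gamma/\lambda)^kD,\qquad \overline J_B(y^k)\le F_B(y^k)+\lambda(\gamma/\lambda)^kD^2.$$

*Proof.* Since $V_B$ has Hessian $-2I$,

$$q_y(x)+\frac\lambda2V_B(x)=F_B(y)+\nabla F_B(y)^\top(x-y).$$

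Both $q_y$ and the right-hand side attain their maxima over $B$ at vertices, where $V_B=0$. Hence

$$\overline J_B(y)=F_B(y)+\max_{x\in B}\nabla F_B(y)^\top(x-y). \tag{5}$$

By concavity, this is at least $U(B)$. At $y_B^*$ the last term vanishes, which proves the first claim.

The map in (4) is $y\mapsto\Pi_B(y+\nabla F_B(y)/\lambda)$, so it fixes $y_B^*$. It is a contraction with ratio $\gamma/\lambda$, which gives the first estimate. The projection inequality gives $(\nabla J(y^{k-1})-\lambda(y^k-x_B))^\top(x-y^k)\le0$ for $x\in B$. Therefore

$$\nabla F_B(y^k)^\top(x-y^k)\le\gamma\|y^k-y^{k-1}\|D\le\lambda(\gamma/\lambda)^kD^2,$$

and (5) gives the second estimate. ∎

## 4 Integration with Branching

Fix $\delta\in(0,1/4]$ and a tolerance $\varepsilon_t\in(0,\gamma D^2]$. Put

$$\lambda=(1+\delta)\gamma,\qquad \xi=\frac{\delta\varepsilon_t}{16\lambda\sqrt n\,D},\qquad \Lambda=\log_2\frac D\xi=\log_2\frac{16\lambda\sqrt n\,D^2}{\delta\varepsilon_t}.$$

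For each box $B$, let $y_B$ be the result of $\lceil\log(D/\xi)/\log(1+\delta)\rceil$ steps of (4), and write $\overline J_B=\overline J_B(y_B)$. By Theorem 1,

$$\|y_B-y_B^*\|\le\xi,\qquad U(B)\le\overline J_B\le F_B(y_B)+\lambda D\xi. \tag{6}$$

Let $w_i$ be the length of $B_i$, and let $d_i$ be the distance from $(y_B)_i$ to the nearer endpoint of $B_i$. We branch on

$$j\in\arg\max_{i:\ d_i\ge2\xi}\ \frac{w_i^2}{\log(w_i/d_i)}. \tag{7}$$

This is a longest-edge rule that discounts an edge when the expansion point is near one of its ends. Lemma 5 shows that an eligible coordinate exists whenever one is needed.

> **Algorithm 1.** Start with the partition $\{\mathcal X\}$ and repeat the following.
> 1. Let $ub$ be the largest $\overline J_B$ in the partition, and let $lb$ be the largest $J(y_B)$ seen so far.
> 2. If $ub-lb\le\varepsilon_t$, return the interval $[lb,ub]$, which contains $J^*$.
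> 3. Otherwise, take a box with $\overline J_B=ub$ and bisect it along the coordinate (7).

Each box costs $O(\Lambda/\delta)$ gradient evaluations, $O(n\Lambda/\delta)$ further operations and a priority-queue update. It therefore suffices to count splits.

**Theorem 2 (Polynomial instance optimality).** *There are absolute constants $C$ and $K_0$ such that the following hold for every $n$, every box $\mathcal X$ and every $J$ satisfying Assumption 1.*

1. *With $Q=Q(1+4\delta,\ \delta\varepsilon_t/2)$, the number of splits made by Algorithm 1 is at most*
$$n\Lambda^2\,(3Q)^{1+C/\delta^4}.$$
2. *For every $K\ge K_0$, with $Q=Q(K,\varepsilon_t)$, it is at most*
$$n\Lambda^2\,(3Q)^{1+C/(\delta\log K)}.$$

The algorithm does not know $Q$ or $K$. The smaller tolerance in part 1 accounts for the search for a near-maximizer. It is not needed when the task is to prove a specification.

**Corollary 1.** *Suppose that $J^*=-\mu<0$ and $\varepsilon_t\le\mu$, and let $Q=Q(1+4\delta,\mu)$ be the size of the smallest certificate of $J\le0$ on $\mathcal X$. Then Algorithm 1 reaches $ub\le0$ within $n\Lambda^2(3Q)^{1+C/\delta^4}$ splits.*

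**Remark 1.** We have not optimized the constants. The proof gives $C=10^6$ and $K_0=1+4\cdot5^8$, so the theorem describes scaling and does not predict practical run times. The comparison is with verifiers that use values, gradients and one Hessian bound. It does not cover methods that inspect the weights further.

The proof has two steps. In §5 we show that a small certificate forces the score in (7) to be large relative to the error of the Taylor model. In §6 we show that a tree with large scores has few leaves near each point of the certificate. From now on we take $\gamma=1$, by dividing $J$ and all tolerances by $\gamma$.

## 5 Lower Bounds on Certificates

In this section $Y$ is a $(K,\epsilon)$-certificate and $T=J^*+\epsilon$.

**Lemma 1.** *For every $x\in\mathcal X$, we have $\frac{K-1}4\operatorname{dist}(x,Y)^2\le T-J(x)$.*

*Proof.* Let $R=\operatorname{dist}(x,Y)$, and let $r$ denote the distance from $x$. Define $\phi=R^2/4-r^2/2$ for $r\le R/2$, $\phi=(R-r)^2/2$ for $R/2\le r\le R$, and $\phi=0$ otherwise. This function is $1$-smooth and vanishes with its gradient on $Y$. Apply the definition of a certificate to $J+(K-1)\phi$ at $x$. ∎

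### 5.1 Randomized rounding

A *rounding at $z\in\mathcal X$* is a nonzero random vector $Z$ with $z+Z\in\mathcal X$ whose coordinates are independent, have mean zero, and are either identically zero or two-valued.

For a two-valued coordinate, let $w_i$ be the distance between its values and $d_i$ the smaller of their magnitudes. The farther value has probability $d_i/w_i\le1/2$. With $i$ ranging over these coordinates, put

$$v(Z)=\mathbb E\|Z\|^2=\sum_id_i(w_i-d_i),\qquad \rho(Z)=\max_i\frac{w_i^2}{\log(w_i/d_i)}.$$

The score in (7) is chosen to match the following standard maximal inequality.

**Lemma 2.** *For every finite nonempty $\mathcal M\subset\mathbb R^n$ and $a>0$,*

$$\mathbb E\max_{m\in\mathcal M}\big(m^\top Z-a\|m\|^2\big)\le\frac{\rho(Z)}{4a}\log|\mathcal M|.$$

*Proof.* By (3) and independence, $\mathbb Ee^{m^\top Z}\le e^{\rho(Z)\|m\|^2/4}$ for all $m$. With $t=4a/\rho(Z)$, each variable $e^{t(m^\top Z-a\|m\|^2)}$ thus has mean at most one. Sum over $\mathcal M$ and apply Jensen's inequality. ∎

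### 5.2 Small slack

The bump in Lemma 1 uses only the spare curvature $K-1$. When the slack is small, we need perturbations that use almost all of the curvature $K$, and we obtain them from (2).

**Lemma 3.** *Let $K=1+4\delta$. If $Z$ is a rounding at $z$ with $T-J(z)\le\frac{1+2\delta}2v(Z)$, then*

$$v(Z)\le27\,\delta^{-3}\rho(Z)\log(3|Y|).$$

*Proof.* Translate so that $z=0$. Put $\kappa=1+3\delta$ and $J_0(x)=J(x)-J(0)-\nabla J(0)^\top x$. For $y\in Y$, put $b_y=\nabla J_0(y)$ and

$$m_y^\pm=\frac K2y-\frac\kappa{2K}b_y\pm\frac12(\kappa y-b_y).$$

Since $\|b_y\|\le\|y\|$ and $\kappa\le K\le2$, we have $\|m_y^\pm\|\le3\|y\|$. Let $\mathcal M$ consist of these vectors and $0$, and let

$$R(h)=\max_{m\in\mathcal M}\Big(m^\top h-\frac\delta9\|m\|^2\Big)\ge0.$$

We claim that, for every $h\in\mathcal X$,

$$J(0)+\nabla J(0)^\top h+\frac\kappa2\|h\|^2\le T+\frac6\delta R(h). \tag{8}$$

The left-hand side is at most $J(h)+\frac{1+\kappa}2\|h\|^2\le T+\frac32\|h\|^2$. This proves (8) when $R(h)>\frac\delta4\|h\|^2$.

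Suppose now that $R(h)\le\frac\delta4\|h\|^2$. To the data of $J_0$ on $Y$, adjoin the value $\frac\kappa2\|h\|^2$ and the gradient $\kappa h$ at $h$. We check (2) with $\Gamma=K$. It holds for pairs in $Y$ because $J_0$ is $1$-smooth. For the pair $(h,y)$, its left-hand side is

$$\Big|\tfrac12h^\top(\kappa y-b_y)-\big(J_0(y)-\tfrac12b_y^\top y\big)\Big|\le\tfrac12\big|h^\top(\kappa y-b_y)\big|+\tfrac14\|y\|^2-\tfrac14\|b_y\|^2,$$

where we used (2) for $J_0$ and the pair $(y,0)$ with $\Gamma=1$. Its right-hand side is

$$\frac14\Big(K-\frac{\kappa^2}K\Big)\|h\|^2+\frac K4\|y\|^2-\frac{\|b_y\|^2}{4K}-h^\top\Big(\frac K2y-\frac\kappa{2K}b_y\Big).$$

Since $K-\kappa^2/K\ge K-\kappa=\delta$, the right-hand side exceeds the left by at least

$$\frac\delta4\|h\|^2+\delta\|y\|^2-\max_\pm h^\top m_y^\pm\ \ge\ \frac\delta4\|h\|^2-R(h)\ \ge\ 0.$$

In particular, if $h\in Y$, the new data coincide with the old. The data therefore extend to a $K$-smooth function. Adding back the affine part gives a function that agrees with $J$ in value and gradient on $Y$. Its value at $h$ is the left-hand side of (8), which is thus at most $T$. This proves the claim.

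Take expectations in (8) with $h=Z$. By Lemma 2,

$$J(0)+\frac{1+3\delta}2v(Z)\le T+\frac{27}{2\delta^2}\rho(Z)\log(3|Y|).$$

The hypothesis on $T-J(z)$ completes the proof. ∎

### 5.3 Large slack

**Lemma 4.** *Let $K\ge K_0=1+4\cdot5^8$. If $Z$ is a rounding at $z$ with $T-J(z)\le2v(Z)$, then*

$$v(Z)\le144\,\rho(Z)\log|Y|/\log K.$$

See Appendix A for the proof.

## 6 Counting the Branches

### 6.1 A single split

For a box $B$, let $Z_B$ round each coordinate of $y_B$ with $d_i\ge2\xi$ to the endpoints of $B_i$, without bias, and leave the other coordinates fixed. Put

$$v_B=\mathbb E\|Z_B\|^2,\qquad G_B=U(B)-J^*+\delta\varepsilon_t/8.$$

The maximum in (7) is $\rho(Z_B)$.

**Lemma 5.** *Every box $B$ split by Algorithm 1 satisfies*

$$v_B>\tfrac32\varepsilon_t,\qquad \overline J_B+\frac{\delta\varepsilon_t}2\le J(y_B)+\frac{1+2\delta}2v_B,\qquad 0\le G_B\le v_B. \tag{9}$$

*If $B$ is split along $j$, then each child $B'$ satisfies*

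$$G_B-G_{B'}\ge\delta d_j^2/16. \tag{10}$$

*Proof.* We have $V_B(y_B)\le v_B+2\xi\sum_iw_i\le v_B+2\xi\sqrt nD$. By (6) and the choice of $\xi$,

$$\overline J_B\le J(y_B)+\frac{1+\delta}2v_B+\frac{\delta\varepsilon_t}8.$$

A split box has $\overline J_B>J(y_B)+\varepsilon_t$. Hence $\frac58v_B>\frac{31}{32}\varepsilon_t$, which gives the first inequality in (9). The second follows because $\frac58\delta\varepsilon_t\le\frac\delta2v_B$. It implies $G_B\le v_B$, since $U(B)\le\overline J_B$ and $J(y_B)\le J^*$. A split box also has $\overline J_B=ub\ge J^*$, so (6) gives $G_B\ge0$.

Let $e$ be the endpoint of $B_j$ that $B'$ retains. On $B'$ we have $V_B(x)-V_{B'}(x)=\frac{w_j}2|x_j-e|\ge(x_j-e)^2$. Strong concavity gives

$$F_B(x)\le U(B)-\frac\delta2\|x-y_B^*\|^2\qquad(x\in B). \tag{11}$$

Write $a=(y_B^*)_j$. Since $\lambda\ge\delta$, for $x\in B'$ we obtain

$$F_{B'}(x)\le U(B)-\frac\delta2\big[(x_j-a)^2+(x_j-e)^2\big]\le U(B)-\frac\delta4(a-e)^2.$$

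Finally, $|a-e|\ge d_j-\xi\ge d_j/2$. ∎

### 6.2 The whole tree

**Proposition 1.** *Consider an initial segment of a run of Algorithm 1. Let $H>0$, and let $Y$ be a finite nonempty set. Suppose that every box $B$ split in this segment satisfies:*

1. *$\operatorname{dist}(y_B,Y)^2\le v_B/\delta$;*
2. *every rounding $Z$ at $y_B$ with $v(Z)\ge v_B$ has $v(Z)\le H\rho(Z)$.*

*Then the segment contains at most $n\Lambda^2|Y|e^{5000H/\delta}$ splits.*

*Proof.* Only edges of length at least $4\xi$ are bisected, so a nested chain of split boxes has at most $n\Lambda$ members. Call a split box *terminal* if neither child is split in the segment. It suffices to show that there are at most $\Lambda|Y|e^{5000H/\delta}$ terminal boxes.

**Step 1: Grouping.** For a terminal box $B$, let $A(B)$ minimize $v_A$ among $B$ and its ancestors. Since $\varepsilon_t<v_{A(B)}\le D^2/4$, we have $v_{A(B)}\in(s,2s]$ for one of at most $\Lambda$ values $s=2^r\varepsilon_t$, $r=0,1,\dots$. Group the terminal boxes by $s$ and by a point of $Y$ nearest to $y_{A(B)}$.

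Fix a nonempty group $\mathcal G$. We show that $|\mathcal G|\le e^{5000H/\delta}$. Choose $B_0\in\mathcal G$ and put $z=y_{A(B_0)}$.

Let $B\in\mathcal G$ and $A=A(B)$. Hypothesis 1 gives $\|z-y_A\|\le2\sqrt{2s/\delta}$. Next, $\|y_A-y_A^*\|\le\xi\le\sqrt s$, because $4\xi^2\le v_A\le2s$. Since $F_A\ge F_B$ on $B$, (11) and (9) give

$$\|y_A^*-y_B^*\|^2\le\frac2\delta(G_A-G_B)\le\frac{4s}\delta.$$

Adding the three distances yields

$$\operatorname{dist}(z,B)^2\le36s/\delta\qquad(B\in\mathcal G). \tag{12}$$

Put $t=\frac15\sqrt{s/H}$ and $\theta=64H/s$, so that $\theta t^2=2.56$. Let $A$ now be any ancestor of a member of $\mathcal G$. Write $w_A,d_A$ for the values of $w_j,d_j$ at its branching coordinate, and put $u_A=Hw_A^2/s$. Hypothesis 2, applied to $Z_A$, gives

$$u_A\ge\frac{v_A}s\log\frac{w_A}{d_A},\qquad\text{where } v_A>s \text{ and } w_A\ge2d_A. \tag{13}$$

In particular $u_A>\log2$, and so $w_A=5t\sqrt{u_A}>4t$.

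**Step 2: Few coordinates of $z$ are far from the boundary.** Call $i$ *inner* if $[z_i-t,z_i+t]\subset\mathcal X_i$, and *outer* otherwise. Let $k$ be the number of inner coordinates. We claim that $k\le50H$.

Otherwise, take independent uniform signs $Z_i=\pm t$ on the inner coordinates. This rounding at $z$ has $v(Z)=kt^2>2s\ge v_{A(B_0)}$ and $\rho(Z)=4t^2/\log2<6t^2$. Hypothesis 2 then gives $k\le6H$, a contradiction.

**Step 3: A nearly additive weight.** Define $\omega(B)=\prod_i\omega_i(B_i)$, where

$$\omega_i(I)=\frac1t\int_Ie^{-\theta(x-z_i)^2}dx\quad(i\text{ inner}),\qquad \omega_i(I)=e^{-\theta\operatorname{dist}(z_i,I)^2}\quad(i\text{ outer}).$$

Then $\omega(\mathcal X)\le(\pi/2.56)^{k/2}\le e^{0.2k}$.

Every inner edge of a box $B\in\mathcal G$ has length at least $2t$, because only edges longer than $4t$ were bisected on the way to $B$. Such an edge contains an interval of length $t$ within distance $\operatorname{dist}(z_i,B_i)+t$ of $z_i$. Hence $\omega_i(B_i)\ge\exp(-2\theta\operatorname{dist}(z_i,B_i)^2-5.12)$. By (12) and Step 2,

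$$\frac{\omega(B)}{\omega(\mathcal X)}\ge\exp\big(-2\theta\operatorname{dist}(z,B)^2-6k\big)\ge\exp\big(-4608H/\delta-300H\big). \tag{14}$$

Let $A$ be an ancestor of a member of $\mathcal G$, with children $A'$ and $A''$. If $A$ is split along an inner coordinate, the weights of the children sum to $\omega(A)$.

Suppose it is split along an outer coordinate $j$. Then $z_j$ is within $t<w_A/4$ of an endpoint of $\mathcal X_j$. The half of $A_j$ on the side of that endpoint is at distance $\operatorname{dist}(z_j,A_j)$ from $z_j$, and the other half is farther by at least $w_A/4$. Since $\theta w_A^2/16=4u_A$, in both cases

$$\omega(A')+\omega(A'')\le(1+e^{-4u_A})\,\omega(A).$$

No member of $\mathcal G$ is an ancestor of another. Induction up the tree, as in Kraft's inequality, therefore gives

$$\sum_{B\in\mathcal G}\omega(B)\exp\Big(-\sum_{A\supsetneq B}e^{-4u_A}\Big)\le\omega(\mathcal X), \tag{15}$$

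where the inner sum runs over the ancestors of $B$.

**Step 4: Charging the excess to the decrease of the bound.** Fix $B\in\mathcal G$. For an ancestor $A$, let $A'$ be its child on the path to $B$. By (13) and (9),

$$e^{-2u_A}\le e^{-v_A/s}\le e^{-G_A/s}.$$

By (13), (10) and $w_A^2\ge(s/H)\log2$, we also have

$$e^{-2u_A}\le\frac{d_A^2}{w_A^2}\le\frac{24H}{\delta s}(G_A-G_{A'}).$$

Along the path, the numbers $G_A$ are non-negative and decreasing. Multiplying the two estimates and summing gives

$$\sum_{A\supsetneq B}e^{-4u_A}\le\frac{24H}{\delta s}\sum_{A\supsetneq B}\int_{G_{A'}}^{G_A}e^{-g/s}dg\le\frac{24H}\delta.$$

Together with (14) and (15), this gives $|\mathcal G|\le\exp(4632H/\delta+300H)\le e^{5000H/\delta}$. ∎

### 6.3 Proof of Theorem 2 and Corollary 1

In each case, let $Y$ be a smallest certificate and $T$ the bound that it certifies.

For part 1, $T=J^*+\delta\varepsilon_t/2$. Every split box has $\overline J_B\ge J^*$, so (9) gives

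$$T-J(y_B)\le\frac{1+2\delta}2v_B\le v_B. \tag{16}$$

Lemma 1 gives hypothesis 1 of Proposition 1. Lemma 3 gives hypothesis 2 with $H=27\delta^{-3}\log(3Q)$. The stated bound follows.

For Corollary 1, $T=0$. Every box split before $ub\le0$ first holds has $\overline J_B>T$. Hence (9) again gives (16), and the same argument bounds this initial segment. The algorithm cannot stop earlier, because $ub\le J^*+\varepsilon_t\le0$ at termination.

For part 2, $T=J^*+\varepsilon_t$, and (9) gives $T-J(y_B)\le\frac34v_B+\frac23v_B\le2v_B$. Lemmas 1 and 4 give the two hypotheses with $H=144\log(3Q)/\log K$. ∎

**Remark 2.** Since $p\log(1/p)\le1/2$, each coordinate of a rounding has variance at most $\rho(Z)/2$. Hypothesis 2 thus always holds with $H=n/2$. So the number of splits is also at most $n\Lambda^2e^{O(n/\delta)}Q$, a guarantee of the classical form, which is preferable in fixed dimension.

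## 7 Comparisons

We now show that each ingredient of Theorem 2 is needed. All three examples have $\gamma=1$. The proofs are in Appendix A.

### 7.1 Expansion points

**Proposition 2.** *Let $K\ge1$, $w=1/(2K)$, $\mathcal X=[1-w,1]^n$ and $J(x)=\sum_i\tanh(x_i)$. Then $Q(K,0)=1$, and Algorithm 1 makes no split.*

*Consider any bounding method whose value on a box $B$ is at least*

$$\max_{x\in B}\big[J(y)+\nabla J(y)^\top(x-y)\big]$$

*for some $y\in B$ with $\|y-x_B\|\le w\sqrt n/8$. Every cover of $\mathcal X$ by sub-boxes on which this method proves $J\le J^*+w^2n/500$ has at least $\frac12e^{n/(2200K)}$ members.*

The proposition allows any branching rule and any local recomputation of constants. It applies to the centered Lipschitz bounds of [1, 4], to the centered first-order bound with $\lambda\ge0$, and to the second-order box bound of [5].

For $n\ge1024K^2$, it also applies to the shifted expansion point of [1, Prop. 6]. Any Hessian norm bound $\lambda$ for this network exceeds $0.6$, so that shift has length at most $\min_i|\partial_iJ(x_B)|/\lambda<2$. The example is deliberately simple, and a monotonicity test would also solve it.

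### 7.2 Branching rules

**Proposition 3.** *Fix $K\ge1$ and $\delta$. There are instances with $Q(K,\delta\varepsilon_t/2)=n^{O(1)}$ and $\Lambda=O(\log n)$ on which Algorithm 1 makes $n^{\Omega(\log n)}$ splits if (7) is replaced by the longest-edge rule.*

### 7.3 Slack in the Hessian bound

**Proposition 4.** *Let $J(x)=-\frac12\|x\|^2$ and $\mathcal X=[-1,1]^n$. Then $Q(1,0)\le2n$, and $Q(1+\frac1{2m},\frac n4)\le m2^{n/m}$ whenever $m$ divides $n$. For any $\lambda\ge1$ and any expansion points, a cover of $\mathcal X$ by boxes with $\overline J_B(y)\le n/4$ has at least $e^{n/8}$ members.*

Thus no tree of such Taylor models is polynomial in $Q$ at zero slack. Applying the proposition to $J-n/4$ with $\delta=1/(8m)$ also shows that the exponent in Corollary 1 must grow at least in proportion to $1/\delta$.

## 8 Conclusion

We showed that a tree of boxes, each with one Taylor model, is within a polynomial of every proof from values, gradients and a slightly looser Hessian bound, in every dimension. Algorithm 1 builds such a tree at logarithmically many gradient evaluations per box. The best exponent in Corollary 1 lies between the orders $1/\delta$ and $1/\delta^4$, and we have not determined it. An experimental study and an extension to full matrix bounds on the Hessian also remain open.

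## Appendix A: Proofs

**Proof of Lemma 4.** Write $v=v(Z)$, $\rho=\rho(Z)$ and $K=1+4N^8$ with real $N\ge5$. Then $\log K\le9\log N$, so it suffices to show that $v\le16\rho\log|Y|/\log N$.

Let $Z'$ be any mean-zero random vector with $z+Z'\in\mathcal X$ and $\mathbb E\|Z'\|^2\le v$. Smoothness gives $\mathbb EJ(z+Z')\ge J(z)-v/2$. By Lemma 1,

$$\mathbb E\operatorname{dist}(z+Z',Y)^2\le3v/N^8. \tag{17}$$

Put $t=\sqrt\rho/N^2$. We distinguish two cases.

*Case 1: the two-valued coordinates with $d_i<t$ carry variance at least $v/2$.* Keep only these coordinates. In each, keep the nearer value and move the farther one inward, so that the width becomes $w_i'=\max(w_i/N,2d_i)\le w_i$. Adjust the probabilities to keep the mean zero. Since $d_i(w_i'-d_i)\ge d_iw_i/(2N)$, the new rounding has $v/(4N)\le v(Z')\le v$.

If $w_i\ge N^2d_i$, then $w_i'=w_i/N$ and $w_i'/d_i\ge\sqrt{w_i/d_i}$. Otherwise $w_i'\le Nt$. Either way, $w_i'^2/\log(w_i'/d_i)\le2\rho/N^2$. Lemma 2 with $\mathcal M=Y-z$ and $a=1/2$ gives

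$$\mathbb E\operatorname{dist}(z+Z',Y)^2\ge v(Z')-\rho(Z')\log|Y|\ge\frac v{4N}-\frac{2\rho}{N^2}\log|Y|.$$

Since $3/N^8\le1/(8N)$, (17) yields $v\le16\rho\log|Y|/N$, which suffices.

*Case 2: the $k$ coordinates with $d_i\ge t$ carry variance at least $v/2$.* Each has variance at most $\rho\,p_i\log(1/p_i)\le\rho/2$, where $p_i=d_i/w_i$. Hence $v\le k\rho$.

Let $Z'$ be uniform on $[-t,t]^k$ in these coordinates and zero elsewhere. It satisfies the conditions for (17). With $\theta=N^8/(3\rho)$, Jensen's inequality gives

$$e^{-k}\le\mathbb Ee^{-\theta\operatorname{dist}(z+Z',Y)^2}\le\sum_{y\in Y}\mathbb Ee^{-\theta\|z+Z'-y\|^2}\le|Y|\Big(\frac{\sqrt{\pi/\theta}}{2t}\Big)^k=|Y|\Big(\frac{\sqrt{3\pi}}{2N^2}\Big)^k.$$

As $e\sqrt{3\pi}/2<5\le N$, we get $|Y|\ge N^k$. Therefore $v\le k\rho\le\rho\log|Y|/\log N$. ∎

**Proof of Proposition 2.** On $[1/2,1]$ we have $0.4\le\tanh'\le0.8$ and $\tanh''\le-0.6$. Since $Kw/2=1/4$, Example 1 applied to the top vertex gives $Q(K,0)=1$. Since $0.4/\lambda\ge w/2$ in Algorithm 1, the iteration (4) reaches that vertex in one step and stays there. By (5), the bound there equals $J^*$.

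Now take a box $B$ of the cover, with top corner $b$ and expansion point $y$. Strong concavity gives

$$J(b)+0.3\|b-y\|^2\le J(y)+\nabla J(y)^\top(b-y)\le J^*+w^2n/500.$$

Draw a vertex $\zeta$ of $\mathcal X$ whose coordinates independently equal $1-w$ with probability $a=w/800$, and $1$ otherwise. Call a vertex *good* if at most $2an$ of its coordinates equal $1-w$. By Markov's inequality, $\zeta$ is good with probability at least $1/2$.

If $B$ contains a good vertex, then $J(b)\ge J^*-1.6wan=J^*-w^2n/500$. Hence $\|b-y\|^2\le w^2n/75$, and so $\|b-x_B\|<w\sqrt n/4$. Fewer than $n/4$ edges of $B$ can then have the full length $w$. It follows that $\Pr(\zeta\in B)\le(1-a)^{3n/4}$. The cover therefore has at least $\frac12e^{3an/4}\ge\frac12e^{n/(2200K)}$ members. ∎

**Proof of Proposition 3.** Let $k=\lceil\log n\rceil$, and take

$$\mathcal X=[0,1]^k\times[0,2]^{n-k},\qquad J(x)=K\sum_{i>k}x_i,\qquad\varepsilon_t=k/16.$$

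Example 1 gives $Q(K,\delta\varepsilon_t/2)\le\lceil\sqrt{8K/\delta}\,\rceil^k=n^{O(1)}$.

The longest-edge rule bisects each of the last $n-k$ edges once before it touches the others. Consider a box of this phase that has taken at most $j=\lfloor k/(32K)\rfloor$ lower halves. It satisfies $U(B)\ge J^*-Kj+k/8>J^*+\varepsilon_t$, so it must be split before termination. There are at least $\binom{n-k}j=n^{\Omega(\log n)}$ such boxes. ∎

**Proof of Proposition 4.** Here $J^*=0$. Divide the coordinates into $m$ equal blocks. Let $Y$ consist of the $m2^{n/m}$ points whose entries are $\pm m$ on one block and zero elsewhere. Each has squared norm $mn$, and their convex hull contains $\mathcal X$.

If $\tilde J$ is $K$-smooth and agrees with $J$ on $Y$, then $\tilde J+\frac K2\|\cdot\|^2$ is convex and equals $(K-1)mn/2$ on $Y$. Hence $\tilde J\le(K-1)mn/2$ on $\mathcal X$. This gives both bounds on $Q$, the first with $m=n$.

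Suppose that $\overline J_B(y)\le n/4$ and that $B$ contains a vertex $\zeta$ of $\mathcal X$. Since $q_y(\zeta)\ge-n/2+\|\zeta-y\|^2$, we have $y\ne0$ and

$$2\zeta^\top y\ge n/4+\|y\|^2\ge\sqrt n\,\|y\|.$$

By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of the vertices satisfy this. ∎
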